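\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Pure}{\mathcal{X}}
\newcommand{\cfv}{v^{\mathrm{CF}}}
\newcommand{\BI}{\operatorname{BI}}

\title{Minimax Observable Sequential Rationality\\ in the Partially Observable History Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of observable sequential hindsight rationality in partially observable history processes (POHPs).
Against $K \ge 2$ arbitrary deviations in a perfect-recall POHP of depth $H$, the full regret that can be guaranteed at all information states after $T$ rounds is $\Theta(\min\{T,\sqrt{T\ln(KH)}\})$.
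The number of information states, which multiplies the bound of Morrill, Greenwald, and Bowling, does not appear.
The rate is attained in time polynomial in the size of the POHP, $K$, and $T$.
Without perfect recall, the same upper bound holds whenever sublinear full regret is possible at all.
We also give a bound that adapts to each sub-POHP, and we prove that no agent can be minimax optimal in every sub-POHP simultaneously.
\end{abstract}

\section{Introduction}

We study how quickly an agent can become rational in hindsight from every information state of a sequential decision problem.
This goal is called observable sequential hindsight rationality \citep{hsr}.
\citet[Theorem~2]{pohp} prove that a perfect-recall agent whose immediate regrets are at most $f(T)$ has full regret at most $|\States_s|f(T)$ at each state $s$, where $\States_s$ is the set of active states in the sub-POHP rooted at $s$.
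Their theorem extends the analyses of counterfactual regret minimization \citep{cfr} and extensive-form regret minimization \citep{efr} to any deviation set.
It leaves three obstacles.
The bound grows linearly with the number of states, general deviations create circular dependencies that block an efficient implementation, and perfect recall is assumed.

Theorem~\ref{thm:upper} addresses all three.
With $K$ deviations, depth $H$, and returns of range one, it bounds every full regret by $12\sqrt{T\ln(5KH)}$, regardless of the number $N$ of states.
It applies exactly when sublinear full regret is attainable, and under perfect recall it comes with a polynomial-time algorithm.
Theorem~\ref{thm:lower} gives a matching lower bound for all $T$, $H$, and $K\ge2$.
A refinement of our bound replaces $K$ by $NK_s$, where $K_s$ counts the deviations that can be told apart at $s$.
Theorem~\ref{thm:tradeoff} shows that the factor $N$ in this refinement cannot be dropped.

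The closest earlier rate comes from general tools.
Approachability of an orthant \citep{blackwell,perchet,lee}, applied with one objective for each state and deviation, yields $O(\sqrt{T\ln(KN)})$ and calls for solving a game over all pure strategies on each round.
The number $N$ can be exponential in $H$ with two actions per state, and it is unbounded even at depth two.
\citet{noarov} efficiently control regret to fixed strategies on many subsequences of an extensive-form game, with bounds that depend on the size of the game.
At the root alone, $O(\sqrt{T\ln K})$ follows from \citet{gordon}, and the expected fixed points of \citet{lowdegree} make it efficient.
\citet{tropical} show that this root rate is optimal for external regret in extensive-form games, with $K$ the number of reduced strategies.
Our results show that the worst-case price of extending the root guarantee to every state is an additive $\ln H$ under the square root.

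Our algorithm is intended for deviation sets that can be listed, though each deviation may be an arbitrary function of the agent's whole strategy.
It uses full-information feedback.
It does not make the set of all swap deviations tractable, since that set requires superpolynomially many rounds even at the root \citep{swaplower}.

\section{Full Regret in a POHP}

\subsection{The Agent and Daimon}

In a POHP, an \emph{agent} and a \emph{daimon} alternately append actions to a history.
The daimon's strategy $\sigma$ may depend on the entire history.
The agent sees only an \emph{information state} $s$, which stands for a set $I(s)$ of histories.
We assume that there are finitely many histories and that updates are \emph{timed}, meaning that the state records how many actions the agent has taken.
The agent has \emph{perfect recall} if the state records all of the agent's actions and observations.

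Let $\States$ be the set of states where the agent acts, let $N=|\States|$, and let $D$ be the number of state--action pairs.
Timing makes precedence among states a partial order $\prec$.
The \emph{height} $H_s$ is the number of states in a longest chain that starts at $s$.
The \emph{depth} $H=\max_s H_s$ is the largest number of decisions that the agent makes in one history.

A pure strategy $x\in\Pure$ assigns an action to every state.
A mixed strategy $\pi$ is a distribution on $\Pure$, and it is \emph{behavioral} if its actions at different states are independent.
We write $\Prob_{x,\sigma}[h]$ for the probability of reaching history $h$, and $\Prob_\sigma[h]$ for the factor of this probability that is not due to the agent.
We write $G_h(x;\sigma)$ for the expected sum of the rewards that follow $h$.
Rewards are scaled so that
\[
|G_h(x;\sigma)-G_h(x';\sigma)|\le1\qquad\text{for all }h,x,x',\sigma.
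\]
For unscaled rewards in $[-U,U]$, our upper bounds are multiplied by at most $2UH$, or by $2U$ if rewards arrive only at termination.

\subsection{Deviations and Full Regret}

A \emph{deviation} is any function $\phi:\Pure\to\Pure$.
Fix a set $\Phi$ of $K$ deviations.
The \emph{full regret} at $s$ compares following $\phi(x)$ throughout with following it up to $s$ and then returning to $x$:
\begin{equation}\label{eq:regret}
\rho_s(\phi,\pi;\sigma)=\E_{x\sim\pi}\sum_{h\in I(s)}\Prob_{\phi(x),\sigma}[h]\,
\bigl(G_h(\phi(x);\sigma)-G_h(x;\sigma)\bigr).
\end{equation}
This is $v_s(\phi(\pi);\sigma)-v_s(\phi_{\prec s}(\pi);\sigma)$ in the notation of \citet{pohp}.\footnote{We follow their Definition~1 and Definition~1 of \citet{efr}.
Their Definition~2 prints $v_s(\pi;\sigma)$ as the subtracted term.
The proof of their Theorem~2 uses the form \eqref{eq:regret}, since it equates full and immediate regret at states without successors.}

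The expression \eqref{eq:regret} is linear in $\pi$.
It is also linear in the vector $(\Prob_\sigma[h])_h$, because $\Prob_\sigma[h]G_h(x;\sigma)$ is a sum of rewards weighted by $\Prob_\sigma[h']$ over the later histories $h'$ that $x$ allows.
The daimon sees the whole history, so these vectors form a polytope $\Sigma$ \citep{kuhn}.
We identify $\sigma$ with its vector.

Let $p_s(\phi,\pi;\sigma)=\E_{x\sim\pi}\sum_{h\in I(s)}\Prob_{\phi(x),\sigma}[h]$ be the probability that the deviation visits $s$.
Heights strictly decrease along a trajectory, so for every $\phi$ and every $j\ge1$,
\begin{equation}\label{eq:sparse}
|\rho_s(\phi,\pi;\sigma)|\le p_s(\phi,\pi;\sigma)
\qquad\text{and}\qquad
\sum_{s:\,H_s=j}p_s(\phi,\pi;\sigma)\le1.
\end{equation}

The agent knows the POHP and $\Phi$.
On round $t$, the agent chooses $\pi^t$ and then learns $\sigma^t$.
The cumulative full regret is $R_s(\phi)=\sum_{t=1}^T\rho_s(\phi,\pi^t;\sigma^t)$.
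The agent is \emph{observably sequentially hindsight rational} if $R_s(\phi)\le o(T)$ for all $s$, all $\phi\in\Phi$, and all daimon sequences.

For each $s$, fix a partition of $\Phi$ into $K_s$ \emph{blocks} such that deviations in one block have the same function $\rho_s(\phi,\cdot\,;\cdot)$.
Singletons are always allowed.
Under perfect recall, one may group the deviations that agree at $s$, at its predecessors, and at its successors.
If $\Phi$ has at most $\kappa$ distinct truncations $\phi_{\preceq s'}$ at each state $s'$, this gives $K_s\le\kappa^{|\States_s|}$.
Here $\phi_{\preceq s'}$ applies $\phi$ only at $s'$ and its predecessors, and $\States_s=\{s':s\preceq s'\}$.

\subsection{Answerability}

Without perfect recall, regret can be forced to grow linearly \citep[Theorem~1]{pohp}.
The following form of \citeauthor{blackwell}'s (\citeyear{blackwell}) condition isolates the cause.

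\begin{definition}
The set $\Phi$ is \emph{answerable} if for every $\sigma\in\Sigma$ there is a mixed strategy $\pi$ with $\rho_s(\phi,\pi;\sigma)\le0$ for all $s\in\States$ and $\phi\in\Phi$.
\end{definition}

\begin{proposition}\label{prop:necessary}
If $\Phi$ is not answerable, then there are $\epsilon>0$ and a fixed daimon strategy against which every agent has $\max_{s,\phi}R_s(\phi)\ge\epsilon T$ for all $T$.
\end{proposition}
\begin{proof}
Take a $\sigma$ that violates the definition.
By compactness, $\epsilon=\min_\pi\max_{s,\phi}\rho_s(\phi,\pi;\sigma)$ is positive.
If the daimon always plays $\sigma$, then $R_s(\phi)=T\rho_s(\phi,\frac1T\sum_t\pi^t;\sigma)$.
\end{proof}

\section{Learning in Every Sub-POHP}

\subsection{Local Learning}

The factor $|\States_s|$ cannot be removed by analyzing local learners more carefully.
Suppose that after a root with one action, the daimon selects one of the states $d_1,\dots,d_T$.
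There the agent chooses $a\in\{-1,+1\}$ and receives $a/2$.
Let $\Phi$ consist of the two constant deviations that always play $+1$ and always play $-1$, and let the daimon select $d_t$ on round $t$.
The learner at $d_t$ has seen only zero values before that round, so regret matching and exponential weights play uniformly.
Every cumulative immediate regret is then at most $1/2$, but the full regret at the root is $T/2$.

Our agent therefore shares information across states.
It assigns a weight to every full regret and finds one strategy that controls their weighted sum.
We treat the second step first.

\subsection{Balancing Weighted Regrets}

For nonnegative weights $w=(w_{s,\phi})$, define
\[
\rho_w(\pi;\sigma)=\sum_{s,\phi}w_{s,\phi}\,\rho_s(\phi,\pi;\sigma).
\]

\begin{lemma}\label{lem:minimax}
If $\Phi$ is answerable, then for every $w\ge0$ some mixed strategy $\pi$ has $\rho_w(\pi;\sigma)\le0$ for all $\sigma$.
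\end{lemma}
\begin{proof}
The function $\rho_w$ is bilinear on a product of polytopes, and $\max_\sigma\min_\pi\rho_w\le0$ by answerability.
The minimax theorem exchanges the two operations.
\end{proof}

Under perfect recall, the states form a forest.
Let $\States(s,a)$ be the set of children of $s$ after action $a$.
For any $u\in\mathbb{R}^D$, define
\[
\cfv_s(x;u)=u(s,x(s))+\sum_{s'\in\States(s,x(s))}\cfv_{s'}(x;u),
\qquad
v^*_s(u)=\max_a\Bigl(u(s,a)+\sum_{s'\in\States(s,a)}v^*_{s'}(u)\Bigr).
\]
The backward induction strategy $\BI(u)$ takes a maximizing action at every state.
By induction on height, it attains $\max_x\cfv_s(x;u)=v^*_s(u)$ at all states simultaneously.

Let $u_\sigma(s,a)$ be the sum over $h\in I(s)$ of $\Prob_\sigma[h]$ times the expected next reward when $a$ is chosen at $h$.
Expanding $G_h$ by one step shows that $\cfv_s(x;u_\sigma)=\sum_{h\in I(s)}\Prob_\sigma[h]G_h(x;\sigma)$, which is the counterfactual value of $s$.
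Let $\chi_s(x)\in\{0,1\}$ indicate that $x$ takes all of the agent's actions leading to $s$.
Then $\Prob_{x,\sigma}[h]=\chi_s(x)\Prob_\sigma[h]$ for $h\in I(s)$, and hence
\begin{equation}\label{eq:cf}
\rho_s(\phi,x;\sigma)=\chi_s(\phi(x))\bigl(\cfv_s(\phi(x);u_\sigma)-\cfv_s(x;u_\sigma)\bigr).
\end{equation}
Define $g_w(x)\in\mathbb{R}^D$ as the coefficient vector of the linear function
\begin{equation}\label{eq:g}
\langle g_w(x),u\rangle=\sum_{s,\phi}w_{s,\phi}\,\chi_s(\phi(x))\bigl(\cfv_s(\phi(x);u)-\cfv_s(x;u)\bigr).
\end{equation}
It can be computed in polynomial time with one evaluation of each deviation.

The circular dependencies among immediate strategies can now be avoided by averaging backward induction strategies.
Part (c) below uses the idea of response-based approachability \citep{bernstein}, which \citet{response} apply to swap regret.
It is also close to the approach of \citet{noarov}, who best respond to forecasts.
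The fixed point in part (b) is in the spirit of deterministic calibration \citep{kakadefoster}.

\begin{lemma}\label{lem:recall}
Suppose that the agent has perfect recall, and let $w\ge0$.
\begin{enumerate}
\item[(a)] Every $\Phi$ is answerable.
\item[(b)] Some behavioral strategy $\pi$ has $\rho_w(\pi;\sigma)\le0$ for all $\sigma$.
\item[(c)] Let $z_0=0$, and for $b=1,\dots,m$ let $x_b=\BI(z_{b-1})$ and $z_b=z_{b-1}+g_w(x_b)$.
The uniform mixture $\pi$ of $x_1,\dots,x_m$ has $\rho_w(\pi;\sigma)\le D\|w\|_1/\sqrt m$ for all $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cf}, the strategy $\BI(u_\sigma)$ has no positive full regret against $\sigma$, which proves (a).
For the other parts, define the advantages
\[
\tilde u_\sigma(s,a)=u_\sigma(s,a)+\sum_{s'\in\States(s,a)}v^*_{s'}(u_\sigma)-v^*_s(u_\sigma).
\]
Each is a difference of two counterfactual values at $s$.
Also, $\sum_{h\in I(s)}\Prob_\sigma[h]\le1$, since this is the probability that a pure strategy playing to $s$ reaches it.
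Thus $\tilde u_\sigma\in[-1,0]^D$.
Induction on height gives
\begin{equation}\label{eq:advantage}
\cfv_s(x;\tilde u_\sigma)=\cfv_s(x;u_\sigma)-v^*_s(u_\sigma).
\end{equation}

For (b), let $\Pi(\sigma)$ be the set of behavioral strategies that use only actions with $\tilde u_\sigma(s,a)=0$.
View behavioral strategies as points in a product of simplices.
The correspondence
\[
(\pi,\sigma)\mapsto\Pi(\sigma)\times\operatorname*{arg\,max}_{\sigma'\in\Sigma}\rho_w(\pi;\sigma')
\]
has nonempty convex values and a closed graph, because $\tilde u_\sigma$ and $\rho_w$ are continuous and $\rho_w$ is linear in $\sigma'$.
Kakutani's theorem gives a fixed point $(\pi,\sigma)$.
By \eqref{eq:advantage}, every $x$ in the support of $\pi$ attains $v^*_s(u_\sigma)$ at every $s$.
Therefore $\max_{\sigma'}\rho_w(\pi;\sigma')=\rho_w(\pi;\sigma)\le0$.

For (c), every term of \eqref{eq:g} is nonpositive when $x=\BI(u)$, whether or not $u$ comes from a daimon strategy.
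Hence $\langle g_w(x_b),z_{b-1}\rangle\le0$.
The coefficients of $\cfv_s(x;\cdot)$ lie in $\{0,1\}$, so $\|g_w(x)\|_2^2\le D\|w\|_1^2$.
Expanding the square at each step gives $\|z_m\|_2^2\le mD\|w\|_1^2$.
By \eqref{eq:cf}, \eqref{eq:g}, and \eqref{eq:advantage},
\[
\rho_w(\pi;\sigma)=\frac{\langle z_m,\tilde u_\sigma\rangle}{m}
\le\frac{\sqrt D\,\|z_m\|_2}{m}\le\frac{D\|w\|_1}{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Weights Without a Union Bound}

Exponential weights over all states would incur a $\ln N$ term because the prior must sum to one.
By \eqref{eq:sparse}, however, each deviation's regrets can change by a total of only $H$ on one round.
We therefore use a prior that need not sum to one, together with a potential that charges nothing for a regret that has not moved.
Mixing over learning rates follows \citet{chernov} and \citet{squint}, and potentials that are flat on negative regrets are used by \citet{adanormal}.

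Consider finitely many coordinates $i$ with weights $\lambda_i\in(0,1]$ and $\sum_i\lambda_i\le N$.
Given increments $r_i^t\in[-1,1]$, let $R_i^t=\sum_{t'\le t}r_i^{t'}$ and $Q_i^t=\sum_{t'\le t}(r_i^{t'})^2$.
Let $\psi(z)=\cosh(\max\{z,0\})$.
Let $\eta_j=2^{j-1}/\sqrt T$, where $j$ ranges over the nonnegative integers with $\eta_j\le1/2$.
Set
\begin{equation}\label{eq:weights}
w_i^t=\lambda_i\sum_j8^{-j}\,\eta_j\,e^{-2\eta_j^2Q_i^{t-1}}\,\psi'(\eta_jR_i^{t-1})\ \ge0.
\end{equation}

\begin{lemma}\label{lem:potential}
Suppose that on every round $t\le T$,
\[
\sum_i\lambda_i(r_i^t)^2\le1
\qquad\text{and}\qquad
\langle w^t,r^t\rangle\le\frac{\|w^t\|_1}{3NT}.
\]
Then, with $\delta=1$, for every $i$ and every $n\in(0,T]$ with $n\ge\sum_t|r_i^t|$,
\[
R_i^T\le8\sqrt{n\ln\frac{6T}{\delta\lambda_in}}.
\]
If the second hypothesis holds only in conditional expectation given the past, then for any $\delta\in(0,1)$ these inequalities hold together with probability at least $1-\delta$.
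\end{lemma}
\begin{proof}
We have $0\le\psi'\le\psi$, so $\psi(z+a)\le e^{|a|}\psi(z)$.
Moreover, $\psi'$ is locally Lipschitz and $\psi''\le\psi$ away from zero.
For $|a|\le1/2$, Taylor's formula and the inequality $\psi(z)+a\psi'(z)\ge\psi(z)/2$ give
\begin{equation}\label{eq:taylor}
\psi(z+a)\le\psi(z)+a\psi'(z)+a^2\psi(z)\le e^{2a^2}\bigl(\psi(z)+a\psi'(z)\bigr).
\end{equation}
Define
\[
F_{ij}^t=e^{-2\eta_j^2Q_i^t}\,\psi(\eta_jR_i^t),
\qquad
Z^t=1+\sum_{i,j}\lambda_i8^{-j}(F_{ij}^t-1).
\]
Then $Z^0=1$.
Applying \eqref{eq:taylor} with $a=\eta_jr_i^t$ gives $Z^t\le Z^{t-1}+\langle w^t,r^t\rangle$.

The first hypothesis limits the negative terms in $Z^t$.
It implies
\[
\sum_{i,j}\lambda_i8^{-j}\,2\eta_j^2Q_i^t\le\sum_j8^{-j}\,2\eta_j^2T=\sum_j2^{-j-1}\le1,
\]
and consequently
\[
Z^t\ge\sum_{i,j}\lambda_i8^{-j}\bigl(F_{ij}^t-1+2\eta_j^2Q_i^t\bigr).
\]
Every summand here is nonnegative, since $\psi\ge1$ and $e^{-y}\ge1-y$.
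It follows that
\begin{equation}\label{eq:single}
Z^t\ge0\qquad\text{and}\qquad Z^t\ge\lambda_i8^{-j}(F_{ij}^t-1)\quad\text{for all }i,j.
\end{equation}

Using $\psi'\le\psi$ and $\eta_j\le1/2$, we obtain
\[
\|w^t\|_1\le\tfrac12\sum_{i,j}\lambda_i8^{-j}F_{ij}^{t-1}\le\tfrac12\bigl(Z^{t-1}+\tfrac87N\bigr)\le N(1+Z^{t-1}).
\]
The second hypothesis now gives $1+Z^t\le(1+\frac1{3T})(1+Z^{t-1})$, so $Z^T\le2e^{1/3}-1\le2$.
In the randomized case, the same steps give $\E Z^T\le2$.
Markov's inequality then gives $Z^T\le2/\delta$ with probability at least $1-\delta$.

Assume $Z^T\le2/\delta$, fix $i$ and $n$, and put $A=6/(\delta\lambda_i)\ge6$.
By \eqref{eq:single}, $F_{ij}^T\le8^jA/2$.
Since $\psi(z)\ge e^z/2$ and $Q_i^T\le n$, every $j$ satisfies
\[
R_i^T\le2\eta_jn+\frac{\ln(8^jA)}{\eta_j}.
\]
Let $L=\ln(AT/n)>1$.
If $n<4L$, then $R_i^T\le n\le2\sqrt{nL}$.
Otherwise $\eta=\sqrt{L/n}$ lies in $[1/\sqrt T,1/2]$, so some $j$ has $\eta/2<\eta_j\le\eta$.
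For this $j$ we have $4^j\le4LT/n$.
Using $\ln L\le L-1$ and $A\ge6$,
\[
\ln(8^jA)\le\tfrac32L+\tfrac32\ln L+\tfrac32\ln4-\tfrac12\ln A\le3L.
\]
Thus $R_i^T\le2\eta n+6L/\eta=8\sqrt{nL}$.
\end{proof}

\subsection{General Full Regret Minimization}

We use one coordinate $i=(s,[\phi]_s)$ for each state and each block $[\phi]_s$ of its partition.
The increment is $r_i^t=\rho_s(\phi,\pi^t;\sigma^t)$.
To form $\rho_w$, we place the weight of a block on any one of its members.
The prior is
\begin{equation}\label{eq:prior}
q(\phi)=\frac1{2K}+\frac1{2N}\sum_{s\in\States}\frac1{K_s\,|[\phi]_s|},
\qquad
\lambda_{(s,[\phi]_s)}=\frac{q([\phi]_s)}{H_s(H_s+1)},
\end{equation}
where $q$ is a probability distribution on $\Phi$.
Algorithm~\ref{alg:main} is the resulting perfect-recall agent.

\begin{algorithm}[ht]
\caption{Full regret minimization under perfect recall.}\label{alg:main}
\begin{algorithmic}[1]
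\State \textbf{Input:} POHP, deviations $\Phi$ with their partitions, number of rounds $T$
\State compute $\lambda$ by \eqref{eq:prior} and set $m\gets(3NDT)^2$
\For{$t=1,\dots,T$}
  \State compute $w^t$ by \eqref{eq:weights} and set $z\gets0$
  \For{$b=1,\dots,m$}
    \State $x_b\gets\BI(z)$
    \State $z\gets z+g_{w^t}(x_b)$
  \EndFor
  \State \textbf{play} $\pi^t$, the uniform mixture of $x_1,\dots,x_m$
  \State \textbf{receive} $u_{\sigma^t}$ and compute $r^t$ by \eqref{eq:cf}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Phi$ be answerable in a finite POHP with timed updates, let $T\ge1$, and put $M_s=\min\{K,NK_s\}$.
There is a deterministic rule for choosing mixed strategies such that, for every daimon sequence, every $s\in\States$, every $\phi\in\Phi$, and every $n\in(0,T]$ with $n\ge\sum_tp_s(\phi,\pi^t;\sigma^t)$,
\begin{equation}\label{eq:main}
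R_s(\phi)\le8\sqrt{n\ln\frac{24H_s^2M_sT}{n}}.
\end{equation}
In particular, $R_s(\phi)\le12\sqrt{T\ln(5KH)}$.
Under perfect recall, every $\Phi$ is answerable and the following also hold.
\begin{enumerate}
\item[(a)] The rule can be chosen to play only behavioral strategies.
\item[(b)] Algorithm~\ref{alg:main} satisfies \eqref{eq:main} with $\operatorname{poly}(D,K,T)$ real operations and evaluations of deviations.
\item[(c)] Suppose that Algorithm~\ref{alg:main} instead takes $\pi^t$ to be one uniformly sampled $x_b$, hidden from the daimon until $\sigma^t$ is chosen.
With probability at least $1-\delta$, all of the inequalities \eqref{eq:main} hold with $24/\delta$ in place of $24$.
\end{enumerate}
\end{theorem}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:potential}.
The weights $\lambda_i$ at one state sum to at most $1/2$, so $\lambda_i\le1$ and $\sum_i\lambda_i\le N$.
By \eqref{eq:sparse}, whichever strategies are played,
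\[
\sum_i\lambda_i(r_i^t)^2
\le\sum_\phi q(\phi)\sum_{j\ge1}\frac1{j(j+1)}\sum_{s:\,H_s=j}p_s(\phi,\pi^t;\sigma^t)\le1.
\]
The second hypothesis concerns $\langle w^t,r^t\rangle=\rho_{w^t}(\pi^t;\sigma^t)$.
It holds if $\pi^t$ is chosen by Lemma~\ref{lem:minimax}, by Lemma~\ref{lem:recall}(b), or by Lemma~\ref{lem:recall}(c) with $m=(3NDT)^2$.
For the sampled strategy, it holds in conditional expectation.

Finally, $q([\phi]_s)\ge\max\{1/(2K),1/(2NK_s)\}=1/(2M_s)$.
Hence $\lambda_i\ge1/(4H_s^2M_s)$ for $i=(s,[\phi]_s)$.
Also, $\sum_t|r_i^t|\le n$ by \eqref{eq:sparse}.
Lemma~\ref{lem:potential} gives \eqref{eq:main}.
Taking $n=T$ and using $24H^2K\le(5KH)^2$ gives the uniform bound.
\end{proof}

The uniform bound holds after every prefix of the $T$ rounds, because zero increments satisfy the hypotheses of Lemma~\ref{lem:potential}.
Restarting with horizons $1,2,4,\dots$ therefore gives $O(\sqrt{T\ln(5KH)})$ for all $T$ at once.
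Together with Proposition~\ref{prop:necessary}, this is a dichotomy: either every agent suffers linear full regret, or some agent achieves this rate.

Full regret is weighted by reach probability, so a uniform bound says little about rarely visited states.
The dependence on $n$ in \eqref{eq:main} covers those states.
The regret \emph{per visit} is small as soon as the deviation's expected number of visits is large compared with $\ln(KHT)$.

To compare with the bound $|\States_s|f(T)$, suppose that there are at most $\kappa\ge2$ truncated deviations at each state.
Time selection learners \citep{blum} target the rate $f(T)=\sqrt{T\ln\kappa}$.
Since $K_s\le\kappa^{|\States_s|}$ and $H_s\le N$, Theorem~\ref{thm:upper} gives
\[
R_s(\phi)=O\Bigl(\min\Bigl\{\sqrt{T\ln(5KH)},\ \sqrt{|\States_s|}\,f(T)+\sqrt{T\ln N}\Bigr\}\Bigr).
\]
Up to a constant, this can exceed $|\States_s|f(T)$ only in sub-POHPs with fewer than $\sqrt{\ln N}$ states.
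Theorem~\ref{thm:tradeoff} will show that every minimax optimal agent has an exception of this kind.

\section{Lower Bounds}

\subsection{Selecting Favorable Noise}

Fix an agent, possibly randomized.
Against a fixed daimon sequence, the mean of its round $t$ strategy is a mixed strategy determined by $\sigma^1,\dots,\sigma^{t-1}$.
By linearity, the regrets of these means are the agent's expected regrets.
It is therefore enough to consider deterministic agents that play mixed strategies.
Against such an agent, the daimon may inspect $\pi^t$ and toss coins, since each outcome of the coins produces a fixed sequence.

In each construction, the only reward is a final payment of $\pm1/2$ chosen by the daimon.
By randomizing, the daimon can \emph{pay} any expected amount in $[-1/2,1/2]$.
Paying zero everywhere adds no regret, and we do so on unused rounds.

A sum $X$ of $\ell$ independent fair signs has $\E X^2=\ell$ and $\E X^4\le3\ell^2$.
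H\"older's inequality then gives
\begin{equation}\label{eq:walk}
\E|X|\ge\sqrt{\ell/3}.
\end{equation}
Our daimons pay random signs on \emph{noise rounds} and use the other rounds to discipline the agent.
Coins are tossed on every round, whether or not they are used.

\begin{lemma}\label{lem:selection}
Consider a block of rounds with fresh independent coins, including a fair sign $\epsilon_t$ on each round, and let $X=\sum_t\epsilon_t$.
Let $W\in\{0,1\}$ be a function of the block's coins that is nondecreasing in each $\epsilon_t$.
Let $\mathcal{E}$ be an event determined before the block.
Suppose that a number $a_t\ge0$ and the type of round $t$ are determined before its coins are tossed, and that $a_t\ge1/4$ on noise rounds when $\mathcal{E}$ occurs.
If the expected number of other rounds in the block is at most $\nu$, then
\[
\E\Bigl[W\sum_ta_t\epsilon_t\Bigr]\ge\frac14\Bigl(\Prob[\mathcal{E}]\,\E[WX]-\min\{\nu,\sqrt\nu\}\Bigr).
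\]
\end{lemma}
\begin{proof}
Let $b_t$ indicate that $t$ is not a noise round.
By monotonicity, the expectation of $W\epsilon_t$ given the earlier coins is nonnegative.
Replacing $a_t$ by the smaller number $\mathbf{1}_{\mathcal{E}}(1-b_t)/4$ thus cannot increase the left side.
The left side is therefore at least $\frac14\bigl(\Prob[\mathcal{E}]\,\E[WX]-\E|\sum_tb_t\epsilon_t|\bigr)$.
The last expectation is at most $\nu$.
It is also at most $\sqrt\nu$, since $\E(\sum_tb_t\epsilon_t)^2=\E\sum_tb_t$.
\end{proof}

\subsection{The Cost of Depth}

The sub-POHPs along a path behave like threshold functions.
We combine the binary search argument for online classification \citep{bendavid} with rounds that stop the agent from always following one deviation.

\begin{theorem}\label{thm:lower}
For all integers $T,H\ge1$ and $K\ge2$, there is a perfect-recall POHP of depth at most $H$ with at most $K$ constant deviations such that the following holds.
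For every agent, some daimon sequence, state $s$, and deviation $\phi$ satisfy
\[
\E R_s(\phi)\ge\tfrac1{120}\min\bigl\{T,\sqrt{T\ln(KH)}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $L=\min\{T,\lfloor\log_2\max\{K,H\}\rfloor\}$.
We use $L$ phases of $\ell=\lfloor T/L\rfloor\ge T/(2L)$ rounds.
Let $X_i$ be the sum of the fair signs $\epsilon_t$ in phase $i$.
Since $L\ge\min\{T,\frac14\ln(KH)\}$, it suffices to force regret $\sqrt{TL}/60$.

\textbf{The case $K\ge H$.}
Use one state with actions $a\in\{-1,+1\}^L$ and all $2^L$ constant deviations.
In phase $i$, pay $\epsilon_ta_i/2$.
The agent's expected total is zero.
By \eqref{eq:walk}, the best deviation's expected total is $\frac12\sum_i\E|X_i|\ge\frac12\sqrt{TL/6}$.

\textbf{The case $K<H$.}
Use a path of states $e_1,\dots,e_{2^L}$ with one action each.
After $e_j$, for $j<2^L$, the daimon either continues to $e_{j+1}$ or moves to a side state $d_j$.
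At $d_j$ the agent chooses $a\in\{-1,+1\}$ and the process ends.
The depth is $2^L\le H$.
The two deviations $\phi^+$ and $\phi^-$ play $+1$ and $-1$, respectively, at every side state.

The daimon maintains an interval of indices, initially $\{1,\dots,2^L\}$.
In phase $i$ it sends the agent to $d_{J_i}$, where $J_i$ is the last index in the left half of the interval.
Let $\alpha_t$ be the probability that $\pi^t$ plays $-1$ there.
The daimon pays $\xi_ta/2$, where $\xi_t=\epsilon_t$ if $\alpha_t\ge1/4$ (a noise round) and $\xi_t=-1$ otherwise.
At $e_j$ with $j\le J_i$, the full regrets of $\phi^+$ and $\phi^-$ on this round are $\xi_t\alpha_t$ and $-\xi_t(1-\alpha_t)$.
At $e_j$ with $j>J_i$, both are zero.

Let $W_i=\mathbf{1}\{X_i>0\}$.
After phase $i$, the daimon keeps the left half if $W_i=1$ and the right half otherwise.
The surviving index $j^*$ satisfies $j^*\le J_i$ exactly when $W_i=1$.

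Let $B$ be the largest cumulative full regret over all states, deviations, and coin outcomes.
Let $\nu$ be the expected number of rounds in the phases that are not noise rounds.
The sum of the two regrets at $e_1$ grows by at least $1/2$ on each such round, and its increment has conditional mean zero on noise rounds.
Hence $\nu\le4B$.

Now consider $\phi^+$ at $e_{j^*}$.
Apply Lemma~\ref{lem:selection} to each phase, with $\mathcal{E}$ the sure event and with $a_t=\alpha_t$ on noise rounds and $a_t=0$ otherwise.
By \eqref{eq:walk}, $\E[W_iX_i]=\E|X_i|/2\ge\sqrt{\ell/12}$.
Each of the other rounds lowers this regret by at most $1/4$.
Therefore
\[
B\ge\E R_{e_{j^*}}(\phi^+)\ge\tfrac14\bigl(L\sqrt{\ell/12}-\nu\bigr)-\tfrac14\nu\ge\tfrac14\sqrt{TL/24}-2B,
\]
which gives $B\ge\sqrt{TL}/60$.
\end{proof}

Since $R_s(\phi)\le T$ always holds, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the minimax full regret as $\Theta(\min\{T,\sqrt{T\ln(KH)}\})$.

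\subsection{Small Sub-POHPs}

One might hope for regret $O(\sqrt{T\ln(2K_sH_s)})$ at every $s$, so that each sub-POHP gets the minimax rate for its own parameters.
The next theorem rules this out.
Its daimon runs many overlapping elimination tournaments.
Each tournament concentrates favorable noise from all levels of a tree on one state, and the agent cannot afford to resist at every level of every tournament.

\begin{theorem}\label{thm:tradeoff}
Let $k\ge1$ be an integer and let $\beta\ge\sqrt k$.
There is a perfect-recall POHP with $H=k+2$ and $N=O(\beta^24^k)$, and a set of $K\le4^{k+1}$ deviations, with the following properties.
Every state $s$ of height one has two actions and admits a partition with $K_s\le k+3$.
For all sufficiently large $T$, if an agent guarantees $\E R_s(\phi)\le\beta\sqrt T$ for all states, deviations, and daimon sequences, then some daimon sequence, state $s$ of height one, and deviation $\phi$ satisfy
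\[
\E R_s(\phi)\ge\frac{k\sqrt T}{20000\,\beta}.
\]
\end{theorem}
\begin{proof}
Put $B=\beta\sqrt T$, $n=\lceil(360\beta)^2\rceil\ge k$, and $\ell=\lfloor T/(2n)\rfloor$.
As above, we take the agent to be deterministic.
Its guarantee also holds after every prefix of the rounds, because the daimon could pay zero from then on.

\textbf{The POHP.}
The agent descends a complete $4$-ary tree by choosing a child at each internal node.
Leaves have \emph{level} $0$ and the root has level $k$.
We write $j(e)$ for the level of node $e$.
At a leaf $y$ the agent has one action, after which the daimon announces an index $\tau\in\{1,\dots,n\}$.
This leads to the \emph{final state} $(y,\tau)$, where the agent chooses $0$ or $1$ and is paid.
The final states are the states of height one.

For each node $e$, the deviation $\phi_e$ plays toward $e$ at the strict ancestors of $e$, plays $0$ at all final states, and copies its input elsewhere.
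For each leaf $y$, the deviation $\phi'_y$ is the same as $\phi_y$ except that it plays $1$ at final states.
Only $\phi'_y$ and the $k+1$ deviations $\phi_e$ with $e$ on the path to $y$ can reach $(y,\tau)$.
The remaining deviations have zero regret there and form one block, so $K_{(y,\tau)}\le k+3$.

\textbf{The tournaments.}
There are $n+k-1$ stages of $\ell$ rounds.
On each round $t$, every nonroot node $e$ receives an independent fair sign $\epsilon_{e,t}$.
Its score $X_{e,\tau}$ in tournament $\tau\in\{1,\dots,n\}$ is the sum of its signs during stage $\tau+j(e)$.
In each group of four siblings, the node with the highest score \emph{wins}, with ties broken by a fresh uniformly random order.
Let $W_{e,\tau}$ indicate that $e$ wins.
Different matches use different coins, so their winners are independent and uniform.
The maximum of four scores is at least the maximum of two, so symmetry and \eqref{eq:walk} give
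\begin{equation}\label{eq:winner}
\E[W_{e,\tau}X_{e,\tau}]\ge\tfrac14\cdot\tfrac12\sqrt{2\ell/3}\ge\sqrt\ell/10.
\end{equation}

In stage $i$, a nonroot node $e$ \emph{competes} if $\tau=i-j(e)$ lies in $\{1,\dots,n\}$.
Its \emph{route} starts at $e$ and follows the winners of tournament $\tau$ down to a leaf $y$.
Its \emph{target} is $(y,\tau)$.
All routes are determined before the stage begins.
A competing node is \emph{free} if it lies on no route of a competing strict ancestor.
The routes of free nodes are vertex disjoint, since two downward paths meet only if one contains the top of the other.
The route of an ancestor $d$ levels above $e$ contains $e$ with probability $4^{-d}$.
Thus a competing node is free with probability at least $1-\sum_{d\ge1}4^{-d}=2/3$.

\textbf{The daimon.}
At the end of each free node's route, the daimon announces the index of that node's target.
At other leaves it announces $1$.
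On each round it inspects $\pi^t$ and uses the first applicable rule below.
Unspecified payments are zero.
\begin{enumerate}
\item \emph{Routing.}
Suppose that a free node's route has an edge from $z$ to $z'$, and that $\pi^t$ chooses $z'$ at $z$ with probability less than $1-1/(4k)$.
Choose one such edge and charge the round to $z$.
Pay $1/2$ for both actions at every final state below $z'$.
\item \emph{Correction.}
Suppose that $\pi^t$ plays $1$ at the target of a free node $e$ with probability greater than $1/2$.
Choose one such $e$ and charge the round to it.
Pay $-1/2$ for action $1$ at its target.
\item \emph{Noise.}
For every free node $e$, pay $\epsilon_{e,t}/2$ for action $1$ at its target.
\end{enumerate}
On a noise round, the regret of each fixed pair $(s,\phi)$ has conditional mean zero.

\textbf{Counting corrections.}
Let $C_e$ be the number of corrections charged to $e$, and consider the regret of $\phi_e$ at $e$.
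Starting from $e$, the strategies $x$ and $\phi_e(x)$ reach the same leaf, so routing rounds contribute zero.
Every correction contributes a nonnegative amount, since $\phi_e$ plays $0$ at final states.
On a correction charged to $e$, the routing rule did not apply.
By a union bound, $x\sim\pi^t$ then follows the route of $e$ and plays $1$ at its target with probability at least $1/2-k/(4k)=1/4$.
Such a round contributes at least $1/8$.
Taking expectations,
\begin{equation}\label{eq:corrections}
\E C_e\le8B.
\end{equation}

\textbf{Counting routing rounds.}
Let $A_{i,z}$ be the number of routing rounds charged to $z$ in stage $i$.
Order the pairs $(i,z)$ by stage and then by increasing level, breaking ties arbitrarily.
If $A_{i,z}>0$, then all of these rounds use the same child $z'$, because the free nodes' routes are disjoint.
Each of them adds at least $1/(8k)$ to the regret of $\phi_{z'}$ at $z$.
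A routing round charged to a node outside the subtree of $z$ pays a constant on that subtree, so it adds zero.
Every other round adds at least $-1$.

For each child $z'$ of $z$, let $Y_{z'}$ be the total contribution of noise rounds to the regret of $\phi_{z'}$ at $z$ through stage $i$.
This is a sum of martingale differences bounded by one, so $\E|Y_{z'}|\le\sqrt T$.
The guarantee at the end of stage $i$ implies
\[
\frac{A_{i,z}}{8k}\le B+\sum_eC_e+\sum_{(i',e)\text{ before }(i,z)}A_{i',e}+\sum_{z'\text{ child of }z}|Y_{z'}|,
\]
which is also true when $A_{i,z}=0$.
The number of pairs does not depend on $T$.
Taking expectations, using \eqref{eq:corrections}, and inducting along the order shows that the expected total number $\nu$ of routing and correction rounds satisfies
\begin{equation}\label{eq:lost}
\nu\le c_{k,\beta}\sqrt T
\end{equation}
for a constant $c_{k,\beta}$ independent of $T$.

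\textbf{The champion's regret.}
Follow the winners of tournament $\tau$ from the root to a leaf $y_\tau$, and let $V_\tau=R_{(y_\tau,\tau)}(\phi'_{y_\tau})$.
This regret changes only when $(y_\tau,\tau)$ is the target of a free node.
That node must be a nonroot node $e$ on the path to $y_\tau$, and the stage must be $\tau+j(e)$.

For a nonroot node $e$ and a round $t$ in stage $\tau+j(e)$, define $a_{e,t}$ as follows.
If $e$ is free and $t$ is a noise round, it is half the probability that $\pi^t$ plays $0$ at the target of $e$, and so it is at least $1/4$.
Otherwise it is zero.
When $e$ is free, a noise round adds $a_{e,t}\epsilon_{e,t}$ to the regret for action $1$ at its target.
A correction charged to $e$ subtracts at most $1/4$, and the remaining rounds of the stage add zero.

Let $C_{e,\tau}$ count the corrections charged to $e$ in stage $\tau+j(e)$.
Let $W^{\uparrow}_{e,\tau}$ indicate that all strict ancestors of $e$ below the root win in tournament $\tau$.
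Then
\[
V_\tau\ge\sum_{e\ne\mathrm{root}}W^{\uparrow}_{e,\tau}
\Bigl(W_{e,\tau}\sum_{t\text{ in stage }\tau+j(e)}a_{e,t}\epsilon_{e,t}-\tfrac14C_{e,\tau}\Bigr).
\]
The indicator $W^{\uparrow}_{e,\tau}$ depends only on coins from later stages.
It is therefore independent of the expression in parentheses, and its mean is $4^{j(e)+1-k}$.
Apply Lemma~\ref{lem:selection} with $\mathcal{E}$ the event that $e$ is free.
Together with \eqref{eq:winner} and $\Prob[\mathcal{E}]\ge2/3$, it gives
\[
\E V_\tau\ge\sum_{e\ne\mathrm{root}}4^{j(e)-k}\Bigl(\frac{\sqrt\ell}{15}-\sqrt\nu-\E C_{e,\tau}\Bigr).
\]
The coefficients $4^{j(e)-k}$ sum to one on each of the $k$ levels, and $\sum_\tau C_{e,\tau}=C_e$.
By \eqref{eq:corrections},
\[
\frac1n\sum_{\tau=1}^n\E V_\tau\ge k\Bigl(\frac{\sqrt\ell}{15}-\sqrt\nu-\frac{8B}{n}\Bigr).
\]
For large $T$ we have $\sqrt\ell\ge\frac23\sqrt{T/n}$.
The choice of $n$ gives $8B/n\le\frac1{45}\sqrt{T/n}$, and \eqref{eq:lost} gives $\sqrt\nu=o(\sqrt T)$.
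The right side is thus at least $\frac k{50}\sqrt{T/n}$ for all sufficiently large $T$.
Since $\sqrt n\le361\beta$, some tournament and coin outcome have $V_\tau\ge k\sqrt T/(20000\beta)$.
\end{proof}

With $\beta=\Theta(\sqrt k)$, the hypothesis is the minimax guarantee $O(\sqrt{T\ln(KH)})$.
The conclusion is regret $\Omega(\sqrt{Tk})=\Omega(\sqrt{T\ln N})$ at a state whose own parameters would suggest $O(\sqrt{T\ln(k+3)})$.
The state-dependent bound in Theorem~\ref{thm:upper} is therefore tight at these states, among agents that attain the minimax rate overall.

\section{Conclusion}

The number of rounds needed for observable sequential hindsight rationality is governed by the number of deviations and the depth, however many states the agent distinguishes.
In a perfect-recall game where each player runs Algorithm~\ref{alg:main}, all average full regrets fall below $\epsilon$ after $O(\ln(2KH)/\epsilon^2)$ rounds.
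The algorithm still traverses the whole POHP many times per round.
It would be useful to know how much of this work can be replaced by sampling, and what rate is possible when the agent sees only its own trajectories.

Answerability determines when perfect recall can be dropped, but it depends on the rewards and deviations as well as on the agent's representation.
We have not given an efficient algorithm for that general case.
Conditions on the agent's state updates that ensure answerability and support backward induction would extend Lemma~\ref{lem:recall} to agents that forget.

Theorem~\ref{thm:tradeoff} shows that guarantees in large and small sub-POHPs compete with each other.
Theorem~\ref{thm:upper} matches it at the end where the overall rate is optimal.
The set of all regret profiles that can be guaranteed across the states of a given POHP remains to be described.

\begin{thebibliography}{99}

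\bibitem[Anagnostides et~al.(2026)]{response}
I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider.
Swap regret minimization through response-based approachability.
arXiv:2602.06264, 2026.

\bibitem[Ben-David et~al.(2009)]{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[Bernstein and Shimkin(2015)]{bernstein}
A.~Bernstein and N.~Shimkin.
Response-based approachability with applications to generalized no-regret problems.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Blum and Mansour(2007)]{blum}
A.~Blum and Y.~Mansour.
From external to internal regret.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Chernov and Vovk(2010)]{chernov}
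A.~Chernov and V.~Vovk.
Prediction with advice of unknown number of experts.
In \emph{UAI}, 2010. arXiv:1006.0475.

\bibitem[Daskalakis et~al.(2024)]{swaplower}
C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang.
A lower bound on swap regret in extensive-form games.
arXiv:2406.13116, 2024.

\bibitem[Gordon et~al.(2008)]{gordon}
G.~J. Gordon, A.~Greenwald, and C.~Marks.
No-regret learning in convex games.
In \emph{ICML}, 2008.

\bibitem[Kakade and Foster(2008)]{kakadefoster}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium.
\emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem[Koolen and van Erven(2015)]{squint}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Kuhn(1953)]{kuhn}
H.~W. Kuhn.
Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games II}, 1953.

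\bibitem[Lee et~al.(2022)]{lee}
D.~Lee, G.~Noarov, M.~Pai, and A.~Roth.
Online minimax multiobjective optimization: Multicalibeating and other applications.
In \emph{NeurIPS}, 2022. arXiv:2108.03837.

\bibitem[Luo and Schapire(2015)]{adanormal}
H.~Luo and R.~E. Schapire.
Achieving all with no parameters: AdaNormalHedge.
In \emph{COLT}, 2015.

\bibitem[Morrill et~al.(2021a)]{hsr}
D.~Morrill, R.~D'Orazio, R.~Sarfati, M.~Lanctot, J.~R. Wright, A.~Greenwald, and M.~Bowling.
Hindsight and sequential rationality of correlated play.
In \emph{AAAI}, 2021. arXiv:2012.05874.

\bibitem[Morrill et~al.(2021b)]{efr}
D.~Morrill, R.~D'Orazio, M.~Lanctot, J.~R. Wright, M.~Bowling, and A.~Greenwald.
Efficient deviation types and learning for hindsight rationality in extensive-form games.
In \emph{ICML}, 2021. Corrected version, arXiv:2102.06973.

\bibitem[Morrill et~al.(2021c)]{pohp}
D.~Morrill, A.~R. Greenwald, and M.~Bowling.
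The partially observable history process.
arXiv:2111.08102, 2021.

\bibitem[Noarov et~al.(2023)]{noarov}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie.
High-dimensional prediction for sequential decision making.
arXiv:2310.17651, 2023.

\bibitem[Perchet(2015)]{perchet}
V.~Perchet.
Exponential weight approachability, applications to calibration and regret minimization.
\emph{Dynamic Games and Applications}, 5, 2015.

\bibitem[Soleymani et~al.(2026)]{tropical}
A.~Soleymani, Z.~Fan, L.~J. Ratliff, P.~Jaillet, and G.~Farina.
Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games.
arXiv:2611.11877, 2026.

\bibitem[Zhang et~al.(2024)]{lowdegree}
B.~H. Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm.
Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games.
arXiv:2402.09670, 2024.

\bibitem[Zinkevich et~al.(2007)]{cfr}
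M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
Regret minimization in games with incomplete information.
In \emph{NeurIPS}, 2007.

\end{thebibliography}

\end{document}
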